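\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{Sharp rates for Markovian approximation of stochastic advertising models
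with H\"older memory kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal advertising when the goodwill solves a Volterra equation with additive noise and spending has a quadratic cost. For the linear-quadratic model with an $h$-H\"older kernel, Giordano and Yurchenko-Tytarenko replaced the kernel by its Bernstein polynomial of degree $n$. They bounded both the error in the optimal value and the loss of the resulting control by $Cn^{-h/2}$. We improve both bounds to $Cn^{-h}$ for Bernstein polynomials, and to $Cn^{-2h}$ for another explicit polynomial of the same degree. For $0<h<1$ these rates are sharp in the worst case, already in the linear-quadratic model. In particular, no linear Markovian lift of dimension $n$ guarantees a loss of smaller order than $n^{-2h}$. The upper bounds also cover nonlinear forgetting, non-concave rewards and interval constraints on spending. They require Lipschitz coefficients for the loss, and in addition Lipschitz derivatives for the value. The proofs rest on two second-order stability estimates with respect to the kernel.
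\end{abstract}

\textbf{Keywords:} \textit{optimal advertising, stochastic Volterra equations, Markovian lift, rate of convergence, backward stochastic differential equations}

\textbf{MSC 2020:} 60H20, 93E20, 41A25, 90B60

\section{Introduction}

In the model of Nerlove and Arrow \cite{NA}, advertising builds up a stock of goodwill which decays as consumers forget. Both effects are spread over time in practice, and this has led to many models with distributed lags; see the survey \cite{FHS} and, for stochastic models with delay, \cite{GMS}. Giordano and Yurchenko-Tytarenko \cite{GY} proposed to describe the memory by a Volterra kernel acting on the drift and on the noise. The goodwill is then not Markovian, but it has a finite-dimensional Markovian lift once the kernel is replaced by a polynomial. In this article we determine how much accuracy this replacement costs.

Given a kernel $K\in L^2([0,T])$, we consider the problem
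\begin{equation}\label{eq:problem}
\begin{cases}
X_K^u(t)=x_0+\int_0^tK(t-s)\big(\alpha u(s)+b(X_K^u(s))\big)ds+\sigma\int_0^tK(t-s)dW(s),\\[4pt]
J_K(u):=\E\Big[\int_0^T\big(f(X_K^u(t))-a_1u^2(t)\big)dt+g(X_K^u(T))\Big]\to\max,
\end{cases}
\end{equation}
where $\alpha,\sigma,a_1>0$ and $x_0\in\R$. The set $\cU$ of admissible controls consists of the square integrable processes that are progressively measurable for the filtration of the Brownian motion $W$ and take values in a nonempty closed interval $U\subset\R$, for instance $\R$ or $[0,\infty)$. We use two assumptions:
\begin{itemize}
\item[(A1)] the functions $b,f,g:\R\to\R$ are Lipschitz;
\item[(A2)] (A1) holds, and $b,f,g$ are differentiable with Lipschitz derivatives.
\end{itemize}
No concavity is required, so S-shaped rewards are allowed. The \emph{value} of the problem and the \emph{loss} of a control are
\[
V(K):=\sup_{u\in\cU}J_K(u),\qquad r_K(u):=V(K)-J_K(u).
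\]
The linear-quadratic model of \cite{GY} is the special case
\begin{equation}\label{eq:LQ}
b(x)=-\beta x,\qquad f=0,\qquad g(x)=a_2x,\qquad U=\R,\qquad \beta,a_2>0.
\end{equation}
For this model, let $K$ be $h$-H\"older, let $K_n$ be its Bernstein polynomial of degree $n$, and let $\hat u_n$ be optimal for $K_n$. The main approximation theorem \cite[Theorem 3.5]{GY} states that
\begin{equation}\label{eq:old}
|V(K_n)-V(K)|\le Cn^{-h/2},\qquad r_K(\hat u_n)\le Cn^{-h/2}.
\end{equation}

Our main result, Theorem \ref{th:main}, gives the following rates for the general problem \eqref{eq:problem} and $0<h\le1$. In each row $K_n$ is an explicit polynomial of degree at most $n$, so the lift has the same dimension throughout.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
$K_n$ & loss, under (A1) & value error, under (A2)\\\hline
Bernstein polynomial & $n^{-h}$ & $n^{-h}$\\
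Jackson-type polynomial built from $K(iT/n)$ & $n^{-2h}$ & $n^{-h}$\\
Jackson-type polynomial built from $K$ & $n^{-2h}$ & $n^{-2h}$
\end{tabular}
\end{center}
For $0<h<1$, Theorem \ref{th:lower} shows that all six entries are sharp over the H\"older class, already in the model \eqref{eq:LQ}. The lower bounds are not restricted to polynomials. There is a single $h$-H\"older kernel for which every linear lift of dimension $n$ loses at least $cn^{-2h}$. Moreover, no rule that uses $n$ fixed linear measurements of the kernel finds the value with a worst-case error of smaller order than $n^{-2h}$.

The upper bounds follow from two stability estimates. Write $\|\cdot\|$ for the norm of $L^2([0,T])$ and put $\|\phi\|_*:=\sup_{t\le T}|\int_0^t\phi(s)ds|$. For $K,L$ in a bounded subset of $L^2([0,T])$ we prove that
\begin{align}
r_K(u)&\le C\big(r_L(u)+\|K-L\|^2\big) &&\text{under (A1), for all }u\in\cU,\label{eq:introloss}\\
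|V(K)-V(L)|&\le C\big(\|K-L\|^2+\|K-L\|_*^{2h/(1+h)}\big) &&\text{under (A2), for $h$-H\"older $K$},\label{eq:introvalue}
\end{align}
where the second constant also depends on the H\"older norm of $K$.

Let us compare these estimates with earlier work. The bounds \eqref{eq:old} are of first order in the kernel error. So is the estimate for the value obtained by Abi Jaber, Miller and Pham \cite{AMP} for linear-quadratic problems whose kernels are Laplace transforms. Their setting allows controlled volatility, which ours does not. Bernstein approximations have also been used for hedging in \cite{DY}.

A loss that is quadratic in the model error is known for linear-convex Markovian problems \cite{STZ}. The result closest to \eqref{eq:introloss} is that of Neuman and Zhang \cite[Theorem 2.15]{NZ}, who obtain such a bound with respect to the kernel of a linear-quadratic price impact model. In the case \eqref{eq:LQ} our estimate is of the same kind, and is elementary. These results go through the Lipschitz stability of the optimal control of a convex problem. In \eqref{eq:problem} the functional $J_K$ need not be concave, and we use the noise instead.

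For uncontrolled Volterra models, weak errors of kernel approximations are known to be smaller than strong ones \cite{BB,BMM}. For example, \cite{BB} bounds the weak error by the $L^1$ distance of the kernels. The estimate \eqref{eq:introvalue} also exploits the cancellations in $K-L$, and it applies to an optimized value. We are not aware of earlier versions of \eqref{eq:introloss} or \eqref{eq:introvalue} for non-concave Volterra control problems.

Our starting point is the representation of the value by a backward stochastic differential equation (BSDE). This is classical \cite{EPQ}, and was developed for Volterra dynamics with compact control sets, including an advertising model, by Fontana \cite{Fon}. The bound on the BSDE solution through Malliavin derivatives follows Cheridito and Nam \cite{CN}. The comparison of control energy with relative entropy, and the use of piecewise constant feedbacks, are as in Bou\'e and Dupuis \cite{BD}. The Jackson and Kantorovich operators are standard \cite{DL}. The lower bounds use Kronecker's observation that finite-dimensional linear systems have Hankel operators of finite rank, and the indistinguishability argument of information-based complexity \cite{TWW}.

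The results have some limits. The noise is additive, and neither $\sigma>0$ nor $a_1>0$ can be dropped from the pair of estimates \eqref{eq:introloss}--\eqref{eq:introvalue}. As in \cite{GY}, a control computed for $K_n$ is applied to the true model as the same adapted process, and not as a feedback of the true goodwill. We do not claim that the supremum in \eqref{eq:problem} is always attained in $\cU$, so the loss estimates are stated for arbitrary controls.

Section \ref{sec:stability} proves the two stability estimates. Section \ref{sec:approx} constructs the polynomial kernels, derives the rates and shows that they are optimal. Section \ref{sec:examples} contains examples.

\section{Stability via a backward equation}\label{sec:stability}

\subsection{Preliminaries}

Assumption (A1) is in force from now on. Since controls are functionals of $W$, we may take $W$ to be the coordinate process on the Wiener space $(\Omega,\PP)$, with augmented filtration $(\cF_t)$. We write $\|u\|_2^2:=\E\|u\|^2$ and $(K*x)(t):=\int_0^tK(t-s)x(s)ds$. The norm $\|K\|_{C^h}$ is the sum of $\|K\|_\infty$ and the $h$-H\"older constant of $K$. Relative entropy is denoted by $\Ent$.

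\begin{remark}
The letters $C,c$ denote positive constants that may change from one occurrence to the next. They depend only on $T,x_0,\alpha,\sigma,a_1,U,b,f,g$, on the exponents involved, and on the bound $M$ imposed on the kernels.
\end{remark}

We use the following form of Gronwall's inequality. If $\|K\|\le M$ and $x,a\in L^2([0,T])$ are nonnegative, then
\begin{equation}\label{eq:gronwall}
x\le a+C|K|*x\quad\Longrightarrow\quad x(t)\le a(t)+C\|a\|.
\end{equation}
Indeed, the Cauchy--Schwarz inequality gives $x^2(t)\le2a^2(t)+C\int_0^tx^2ds$. Hence $\|x\|\le C\|a\|$, and $|K|*x\le M\|x\|$.

\begin{lemma}\label{lem:basic}
Let $\|K\|,\|L\|\le M$ and $p\ge2$.
\begin{itemize}
\item[1)] Let $u$ be a real progressively measurable process with $c_p(u):=1+(\E\|u\|^p)^{1/p}<\infty$. Then the state equation has a unique solution, and
\[
\sup_{t\le T}\|X_K^u(t)\|_{L^p(\PP)}\le Cc_p(u),\qquad
\sup_{t\le T}\|X_K^u(t)-X_L^u(t)\|_{L^p(\PP)}\le Cc_p(u)\|K-L\|.
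\]
\item[2)] $J_K$ is continuous on $\cU$, and $\|u\|_2^2\le C(1+r_K(u))$ for all $u\in\cU$.
\item[3)] $|V(K)-V(L)|\le C\|K-L\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Existence follows by Picard iteration, and pathwise uniqueness from \eqref{eq:gronwall}. For $\phi\in L^2([0,T])$, the $L^p(\PP)$ norm of $\int_0^t\phi(t-s)(\alpha u\,ds+\sigma dW)$ is at most $Cc_p(u)\|\phi\|$. Minkowski's inequality and \eqref{eq:gronwall} then give the first bound in 1). The second follows in the same way from
\[
X_K^u(t)-X_L^u(t)=\int_0^t(K-L)(t-s)\big((\alpha u+b(X_L^u))ds+\sigma dW\big)+K*\big(b(X_K^u)-b(X_L^u)\big)(t).
\]
Similarly $\|X_K^u(t)-X_K^v(t)\|_{L^2(\PP)}\le C\|u-v\|_2$, so $J_K$ is continuous. By 1), $J_K(u)\le C(1+\|u\|_2)-a_1\|u\|_2^2$, while a constant control shows that $V(K)\ge-C$. This proves 2). Consequently both suprema in 3) may be taken over $\|u\|_2\le C$, and there $|J_K(u)-J_L(u)|\le C\|K-L\|$ by 1).
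\end{proof}

\subsection{Reformulation on the Wiener space}

Let $X_K$ be the solution of the state equation with $u=0$, and put
\[
F_K:=\int_0^Tf(X_K(t))dt+g(X_K(T)).
\]
Let $\cU_b$ be the set of bounded admissible controls. By truncation, it is dense in $\cU$. For $u\in\cU_b$ define
\[
\theta:=\frac{\alpha}{\sigma}u,\qquad Y^u:=W+\int_0^\cdot\theta\,ds,\qquad \PP^u:=\text{the law of }Y^u,\qquad\lambda:=\frac{2a_1\sigma^2}{\alpha^2}.
\]

For a progressively measurable $\vartheta$ such that $\|\vartheta\|$ is bounded, write $\cE(\vartheta):=\exp(\int_0^T\vartheta\,dW-\frac12\|\vartheta\|^2)$. All moments of $\cE(\vartheta)$ are controlled by the bound on $\|\vartheta\|$. By Girsanov's theorem, the law of $Y=W+\int_0^\cdot\vartheta\,ds$ is equivalent to $\PP$. We may therefore substitute $Y$ for $W$ in any Wiener functional. Moreover $(\int Z\,dW)(Y)=\int Z(Y)\,dY$, as one sees for simple $Z$ and then by convergence in probability. Pathwise uniqueness now gives $X_K^u=X_K(Y^u)$, so
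\begin{equation}\label{eq:J}
J_K(u)=\E^{\PP^u}[F_K]-\frac\lambda2\E\|\theta\|^2,\qquad u\in\cU_b.
\end{equation}
Note that neither $\PP^u$ nor the cost depends on the kernel.

Put $\Theta:=\frac\alpha\sigma U$ and $H(z):=\max_{\theta\in\Theta}(z\theta-\frac\lambda2\theta^2)$. The function $H$ is continuously differentiable, and the maximizer $H'(z)$ is the projection of $z/\lambda$ onto $\Theta$. By strong concavity in $\theta$,
\begin{equation}\label{eq:gap}
H(z)-z\theta+\frac\lambda2\theta^2\ge\frac\lambda2\big(\theta-H'(z)\big)^2,\qquad\theta\in\Theta.
\end{equation}

\begin{definition}
A random variable $\xi$ is \emph{represented} by a number $y$ and a square integrable progressively measurable process $Z$ if
\begin{equation}\label{eq:bsde}
\xi=y-\int_0^TH(Z(t))dt+\int_0^TZ(t)dW(t).
\end{equation}
\end{definition}

The next lemma is the usual a priori estimate for BSDEs.

\begin{lemma}\label{lem:apriori}
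Let $\xi_i$ be represented by $(y_i,Z_i)$, $i=1,2$, and let $d\Q=\cE(\vartheta)d\PP$. Suppose that $|Z_1|,|Z_2|,|\vartheta|\le m$ for a deterministic $m\in L^2([0,T])$. Then, with $C$ depending on a bound for $\|m\|$,
\[
|y_1-y_2|^2+\E^\Q\|Z_1-Z_2\|^2\le C\,\E^\Q|\xi_1-\xi_2|^2.
\]
\end{lemma}

\begin{proof}
Let $\widetilde W:=W-\int_0^\cdot\vartheta\,ds$, $\zeta:=Z_1-Z_2$ and $\gamma:=\vartheta\zeta-H(Z_1)+H(Z_2)$. Then $|\gamma|\le\bar m|\zeta|$ with $\bar m:=m+|H'(0)|+m/\lambda$. The process $\Delta(t):=y_1-y_2+\int_0^t\gamma\,ds+\int_0^t\zeta\,d\widetilde W$ ends at $\xi_1-\xi_2$. Apply It\^o's formula under $\Q$ to $\exp(2\int_0^t\bar m^2ds)\Delta^2(t)$ and use $2|\Delta\gamma|\le2\bar m^2\Delta^2+\frac12\zeta^2$.
\end{proof}

We need two published results. Here $D$ is the Malliavin derivative, and $\Psi:=\int_0^\cdot\psi\,ds$ for $\psi\in L^2([0,T])$.
\begin{itemize}
\item[(R1)] Let $\xi\in L^2(\PP)$, and suppose that $|\xi(W+\Psi)-\xi(W)|\le C\|\psi\|$ a.s.\ for each $\psi$. Then $\xi\in\mathbb D^{1,2}$, and $\int_0^TD_t\xi\,\psi(t)dt$ is the limit in probability of $(\xi(W+\eps\Psi)-\xi(W))/\eps$ as $\eps\to0$. See \cite{ES} or \cite[Section 5.11]{Bog}.
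\item[(R2)] Let $\xi\in\mathbb D^{1,2}\cap L^4(\PP)$, and let $\widetilde H$ have a bounded Lipschitz derivative. Then \eqref{eq:bsde}, with $\widetilde H$ in place of $H$, has a unique solution $(y,Z)$. It satisfies $Z(t)=\E^{\Q}[D_t\xi\,|\,\cF_t]$ for a.e.\ $t$, where $d\Q=\cE(\widetilde H'(Z))d\PP$. This is \cite[Theorem 2.1 and Proposition 5.3]{EPQ}, with the linear BSDE for the derivative solved by Girsanov's theorem.
\end{itemize}

\begin{theorem}\label{th:rep}
Let $\|K\|\le M$. Then $F_K$ is represented by $(V(K),Z)$, where $|Z(t)|\le C(1+|K(T-t)|)$. Put $\hat\theta:=H'(Z)$, $\rho:=\cE(\hat\theta)$ and $d\Q_K:=\rho\,d\PP$. Then:
\begin{itemize}
\item[1)] if $K$ is bounded, $Z(t)=\E^{\Q_K}[D_tF_K\,|\,\cF_t]$ for a.e.\ $t$;
\item[2)] $r_K(u)\ge\lambda\Ent(\PP^u\,|\,\Q_K)$ for all $u\in\cU_b$;
\item[3)] there are $v_j\in\cU_b$ such that $r_K(v_j)\to0$ and $d\PP^{v_j}/d\PP\to\rho$ in $L^2(\PP)$.
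\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the representation.} Let $\Lambda$ be the Lipschitz constant of $b$. The difference $\Delta:=X_K(W+\Psi)-X_K(W)$ satisfies $|\Delta|\le\sigma|K|*|\psi|+\Lambda|K|*|\Delta|$. Iterating, we get $|\Delta|\le\sigma k*|\psi|$, where $k$ solves $k=|K|+\Lambda|K|*k$. By \eqref{eq:gronwall}, $k\le|K|+C$. Therefore
\[
|F_K(W+\Psi)-F_K(W)|\le\int_0^Tm|\psi|\,dt,\qquad m(t):=C(1+|K(T-t)|).
\]
By (R1), used along a countable dense set of $\psi$, we have $F_K\in\mathbb D^{1,2}$ and $|D_tF_K|\le m(t)$.

If $K$ is bounded, apply (R2) with an $\widetilde H$ that equals $H$ on $[-\|m\|_\infty,\|m\|_\infty]$. The formula for $Z$ gives $|Z|\le m$. So $(y,Z)$ represents $F_K$, and 1) holds. For a general $K$, the kernels $K^j:=(-j)\vee K\wedge j$ give pairs $(y_j,Z_j)$ with $|Z_j|\le m$. Since $F_{K^j}\to F_K$ in $L^2(\PP)$, Lemma \ref{lem:apriori} with $\vartheta=0$ shows that these pairs converge. The limit $(y,Z)$ represents $F_K$ and satisfies $|Z|\le m$.

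\emph{Step 2: an upper bound for $J_K$.} Let $u\in\cU_b$ and $\zeta:=\theta-\hat\theta(Y^u)$. Substitute $Y^u$ in \eqref{eq:bsde} and use \eqref{eq:J} and \eqref{eq:gap}. This gives $y-J_K(u)\ge\frac\lambda2\E\|\zeta\|^2$. Under $\cE(-\theta)d\PP$ the process $Y^u$ is a Brownian motion, so it has law $\Q_K$ under
\[
d\PP':=\rho(Y^u)\cE(-\theta)d\PP=\cE(-\zeta)d\PP.
\]
Relative entropy does not increase under measurable maps. Hence
\begin{equation}\label{eq:ent}
\lambda\Ent(\PP^u\,|\,\Q_K)\le\lambda\Ent(\PP\,|\,\PP')=\frac\lambda2\E\|\zeta\|^2\le y-J_K(u).
\end{equation}
By density of $\cU_b$, it follows that $V(K)\le y$.

\emph{Step 3: a maximizing sequence.} Divide $[0,T]$ into $j$ equal intervals. Let $\vartheta_j$ equal $H'(0)$ on the first one. On each later interval, let it equal the average of $\hat\theta$ over the preceding one. Each $\vartheta_j$ is bounded and $\Theta$-valued, $\|\vartheta_j\|\le C$, and $\|\vartheta_j-\hat\theta\|\to0$ a.s. Thus $\cE(\vartheta_j)\to\rho$ in probability, and also in $L^2(\PP)$ because the fourth moments are bounded.

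Choose versions of $\vartheta_j$ that are Borel functions of the past of the path. The equation $Y=W+\int_0^\cdot\vartheta_j(Y)ds$ can then be solved interval by interval. The control $v_j:=\frac\sigma\alpha\vartheta_j(Y)$ belongs to $\cU_b$, and $d\PP^{v_j}=\cE(\vartheta_j)d\PP$ by Girsanov's theorem. Therefore
\[
J_K(v_j)=\E\Big[\cE(\vartheta_j)\Big(F_K-\frac\lambda2\|\vartheta_j\|^2\Big)\Big]\to\E^{\Q_K}\Big[F_K-\frac\lambda2\|\hat\theta\|^2\Big]=y,
\]
where the last equality uses \eqref{eq:bsde} and $H(Z)=Z\hat\theta-\frac\lambda2\hat\theta^2$. So $y=V(K)$. This proves 3), and \eqref{eq:ent} becomes 2).
\end{proof}

\subsection{Stability of the loss}

Item 2) of Theorem \ref{th:rep} takes the place of strong concavity: all controls with a small loss produce nearly the same law on path space.

\begin{theorem}\label{th:loss}
Assume (A1) and let $\|K\|,\|L\|\le M$. Then
\begin{equation}\label{eq:loss}
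r_K(u)\le C\big(r_L(u)+\|K-L\|^2\big)\qquad\text{for all }u\in\cU.
\end{equation}
Moreover,
\begin{equation}\label{eq:envelope}
0\le V(K)-V(L)-\E^{\Q_L}[F_K-F_L]\le C\|K-L\|^2.
\end{equation}
\end{theorem}

\begin{proof}
By continuity it is enough to consider $u\in\cU_b$. Put $\Delta:=F_K-F_L$ and $\rho_u:=d\PP^u/d\PP$. Let $\rho$ and $v_j$ be given by Theorem \ref{th:rep} for the kernel $K$. By \eqref{eq:J},
\[
J_K(v_j)-J_K(u)=J_L(v_j)-J_L(u)+\E^{\PP^{v_j}}[\Delta]-\E^{\PP^u}[\Delta].
\]
Since $J_L(v_j)\le V(L)$, letting $j\to\infty$ gives $r_K(u)\le r_L(u)+\E[(\rho-\rho_u)\Delta]$. By the Cauchy--Schwarz inequality,
\[
\E[(\rho-\rho_u)\Delta]\le\|\sqrt\rho-\sqrt{\rho_u}\|_{L^2(\PP)}\big(\|\Delta\|_{L^2(\Q_K)}+\|\Delta\|_{L^2(\PP^u)}\big).
\]
The squared Hellinger distance is at most the relative entropy, so the first factor is at most $(r_K(u)/\lambda)^{1/2}$. By Lemma \ref{lem:basic},
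\[
\|\Delta\|_{L^2(\Q_K)}\le C\|\Delta\|_{L^4(\PP)}\le C\|K-L\|,\qquad\|\Delta\|_{L^2(\PP^u)}\le C(1+\|u\|_2)\|K-L\|.
\]
Young's inequality now yields
\[
r_K(u)\le2r_L(u)+C(1+\|u\|_2^2)\|K-L\|^2.
\]
As $\|u\|_2^2\le C(1+r_L(u))$ and $\|K-L\|\le2M$, we obtain \eqref{eq:loss}.

Finally, apply \eqref{eq:loss} to the sequence given by Theorem \ref{th:rep} for the kernel $L$. Along it $r_L\to0$ and $J_K\to V(L)+\E^{\Q_L}[\Delta]$. This proves \eqref{eq:envelope}.
\end{proof}

\subsection{Stability of the value}

Unlike the loss, the value changes to first order when the kernel is perturbed. We show that, near a smooth kernel, this first-order term is small in oscillating directions. It is essential that the bound below is only linear in $N$.

\begin{proposition}\label{prop:key}
Assume (A2). Let $S\in C^1([0,T])$ with $\|S\|_\infty\le M$, and put $N:=1+\|S'\|_\infty$. There is a linear functional $\ell$ on $L^2([0,T])$ such that, with $C$ independent of $N$,
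\begin{align}
|V(L)-V(S)-\ell(L-S)|&\le C\|L-S\|^2&&\text{whenever }\|L\|\le M,\label{eq:taylor}\\
|\ell(\phi)|&\le CN\|\phi\|_*&&\text{for all }\phi\in L^2([0,T]).\label{eq:weak}
\end{align}
\end{proposition}

\begin{proof}
Write $X:=X_S$, $F:=F_S$ and $\Q:=\Q_S$, and let $Z,\hat\theta,\rho$ be as in Theorem \ref{th:rep}. Then $|Z|,|\hat\theta|\le C$, and $\widetilde W:=W-\int_0^\cdot\hat\theta\,ds$ is a $\Q$-Brownian motion. Also $\|\xi\|_{L^p(\Q)}\le C\|\xi\|_{L^{2p}(\PP)}$ for every $\xi$.

\emph{Step 1: linearization.} For $\phi\in L^2([0,T])$ put
\[
A_\phi(t):=\int_0^t\phi(t-s)\big(b(X(s))ds+\sigma dW(s)\big),
\]
so that $\|A_\phi(t)\|_{L^4(\PP)}\le C\|\phi\|$. Let $\dot X$ solve $\dot X=A_\phi+S*(b'(X)\dot X)$, and define
\[
\dot F_\phi:=\int_0^Tf'(X)\dot X\,dt+g'(X(T))\dot X(T),\qquad\ell(\phi):=\E^\Q[\dot F_\phi].
\]
Take $\phi=L-S$ and $\Delta:=X_L-X$. Then $\Delta=A_\phi+L*(b(X_L)-b(X))$, so $e:=\Delta-\dot X$ satisfies
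\[
e=\phi*\big(b(X_L)-b(X)\big)+S*\big(b(X_L)-b(X)-b'(X)\Delta\big)+S*\big(b'(X)e\big).
\]
By Lemma \ref{lem:basic}, $\|\Delta(t)\|_{L^4(\PP)}\le C\|\phi\|$. Hence the first two terms are at most $C\|\phi\|^2$ in $L^2(\PP)$, uniformly in $t$, and by \eqref{eq:gronwall} so is $e(t)$. Since $f'$ and $g'$ are bounded and Lipschitz, $\|F_L-F-\dot F_\phi\|_{L^2(\PP)}\le C\|\phi\|^2$. Together with \eqref{eq:envelope} for the pair $(L,S)$, this gives \eqref{eq:taylor}.

\emph{Step 2: the adjoint equation.} Put $\eta:=g'(X(T))$ and define $w,\mu$ path by path through the linear Volterra equation
\begin{equation}\label{eq:adjoint}
w(t)=S(T-t)\eta+\int_t^TS(s-t)\mu(s)ds,\qquad\mu:=f'(X)+b'(X)w.
\end{equation}
These processes need not be adapted. Gronwall's inequality gives $|w|,|\mu|\le C$, and differentiation of \eqref{eq:adjoint} gives $|w'|\le CN$. Whenever $x=a+S*(b'(X)x)$, Fubini's theorem shows that
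\[
\int_0^T\mu a\,dt+\eta a(T)=\int_0^T\big(\mu-b'(X)w\big)x\,dt+\eta x(T)=\int_0^Tf'(X)x\,dt+\eta x(T).
\]
With $a=A_\phi$ we obtain
\begin{equation}\label{eq:ell}
\ell(\phi)=\int_0^T\E^\Q[\mu(t)A_\phi(t)]dt+\E^\Q[\eta A_\phi(T)].
\end{equation}
With $a=\sigma S*\psi$, the function $x$ is the derivative of $X(W+\eps\Psi)$ at $\eps=0$, and the left-hand side equals $\sigma\int_0^Tw\psi\,dt$. Hence $D_tF=\sigma w(t)$, and by Theorem \ref{th:rep} we may take
\begin{equation}\label{eq:Zw}
Z(t)=\sigma\E^\Q[w(t)\,|\,\cF_t].
\end{equation}

\emph{Step 3: oscillating Lebesgue integrals.} We claim that, for every $\psi\in L^2([0,T])$,
\begin{equation}\label{eq:osc}
\Big\|\int_0^T\psi Z\,dt\Big\|_{L^2(\Q)}+\Big\|\int_0^T\psi\hat\theta\,dt\Big\|_{L^1(\Q)}+\Big\|\int_0^T\psi\,b(X)dt\Big\|_{L^1(\Q)}\le CN\|\psi\|_*.
\end{equation}
For a continuous semimartingale $\Xi$ we have $\int_0^T\psi\Xi\,dt=\Psi(T)\Xi(T)-\int_0^T\Psi\,d\Xi$, and $\|\Psi\|_\infty=\|\psi\|_*$. The initial values of the three processes in \eqref{eq:osc} are bounded by $C$. It is therefore enough to bound by $CN$ the $L^2(\Q)$ norm of each martingale part, and the total variation of each finite variation part in the norm appearing in \eqref{eq:osc}.

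For $Z$, let $\gamma$ be the optional projection of $\sigma w'$ under $\Q$, so that $|\gamma|\le CN$. By \eqref{eq:Zw},
\[
Z(t)-\int_0^t\gamma\,ds=\E^\Q\Big[\sigma w(T)-\int_0^T\gamma\,ds\,\Big|\,\cF_t\Big].
\]
This martingale is bounded by $CN$. It has a continuous version because the filtration is Brownian and $\Q\sim\PP$.

For $\hat\theta=H'(Z)$, note that $H'$ is an affine function plus a linear combination of at most two functions $(z-z_0)^+$. By Tanaka's formula, $d(Z-z_0)^+=\mathbf 1_{\{Z>z_0\}}dZ+d\Gamma$ with $\Gamma$ nondecreasing and $\Gamma(0)=0$. Taking expectations, we get
\[
\E^\Q[\Gamma(T)]\le\E^\Q|Z(T)-Z(0)|+\E^\Q\int_0^T|\gamma|dt\le CN.
\]

For $b(X)$, the stochastic Fubini theorem gives
\[
dX=\big(S(0)(b(X)+\sigma\hat\theta)+A_{S'}\big)dt+\sigma S(0)d\widetilde W,
\]
and the drift is at most $CN$ in $L^2(\Q)$. Since $b'$ and the weak derivative $b''$ are bounded, the required bounds follow from the It\^o--Tanaka and occupation times formulas \cite[Chapter VI, \S1]{RY}. This proves \eqref{eq:osc}.

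\emph{Step 4: oscillating Wiener integrals.} Let $\xi$ be $\eta$ or one of the variables $\mu(t)$. We claim that
\begin{equation}\label{eq:ibp}
\Big|\E^\Q\Big[\xi\int_0^T\psi\,d\widetilde W\Big]\Big|\le CN\|\psi\|_*.
\end{equation}
Here the integral itself is of size $\|\psi\|$, and only its correlation with $\xi$ is small. We use a shift of the path, as in Bismut's approach to integration by parts. For $\eps>0$ and a functional $G$, write $G^\eps:=G(W+\eps\Psi)$. Since $S*\psi=S(0)\Psi+S'*\Psi$, Gronwall's inequality gives $\|X^\eps-X\|_\infty\le C\eps N\|\psi\|_*$. By (A2) and Gronwall's inequality for \eqref{eq:adjoint}, it follows that
\begin{equation}\label{eq:shift}
|F^\eps-F|+|\xi^\eps-\xi|\le C\eps N\|\psi\|_*\qquad\text{a.s.}
\end{equation}
Shifting \eqref{eq:bsde} shows that $F^\eps-\eps\int_0^T\psi Z^\eps dt$ is represented by $(V(S),Z^\eps)$, and $|Z^\eps|\le C$. Put $z_\eps:=(\E^\Q\|Z^\eps-Z\|^2)^{1/2}$. Lemma \ref{lem:apriori} with $\vartheta=\hat\theta$, together with \eqref{eq:shift} and \eqref{eq:osc}, gives
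\[
z_\eps\le C\Big\|F^\eps-F-\eps\int_0^T\psi Z\,dt-\eps\int_0^T\psi(Z^\eps-Z)dt\Big\|_{L^2(\Q)}\le C\eps N\|\psi\|_*+C\eps\|\psi\|z_\eps.
\]
Thus $z_\eps\le C\eps N\|\psi\|_*$ for all sufficiently small $\eps$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\E|\cE(\hat\theta^\eps)-\rho|\le\big(\E^\Q\|\hat\theta^\eps-\hat\theta\|^2\big)^{1/2}\le z_\eps/\lambda\le C\eps N\|\psi\|_*.
\end{equation}
On the other hand, $\cE(\hat\theta^\eps)=G^\eps$ for $G:=\rho\exp(-\eps\int_0^T\psi\hat\theta\,dt)$. The Cameron--Martin formula therefore gives
\[
\E[\xi^\eps\cE(\hat\theta^\eps)]=\E[\xi G\,\cE(\eps\psi)]=\E^\Q\Big[\xi\exp\Big(\eps\int_0^T\psi\,d\widetilde W-\frac{\eps^2}2\|\psi\|^2\Big)\Big].
\]
By \eqref{eq:shift}, \eqref{eq:tv} and $|\xi|\le C$, the left-hand side differs from $\E^\Q[\xi]$ by at most $C\eps N\|\psi\|_*$. Subtracting $\E^\Q[\xi]$, dividing by $\eps$ and letting $\eps\downarrow0$ proves \eqref{eq:ibp}.

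\emph{Step 5: conclusion.} Fix $t$ and put $\psi(s):=\phi(t-s)\mathbf 1_{[0,t]}(s)$. Then $\|\psi\|_*\le2\|\phi\|_*$ and
\[
A_\phi(t)=\int_0^T\psi\,b(X)ds+\sigma\int_0^T\psi\hat\theta\,ds+\sigma\int_0^T\psi\,d\widetilde W.
\]
By \eqref{eq:osc} and \eqref{eq:ibp}, every expectation in \eqref{eq:ell} is at most $CN\|\phi\|_*$ in absolute value. This proves \eqref{eq:weak}.
\end{proof}

\begin{theorem}\label{th:value}
Assume (A2). Let $h\in(0,1]$, $\|K\|_{C^h}\le M$ and $\|L\|\le M$. Then
\[
|V(K)-V(L)|\le C\Big(\|K-L\|^2+\|K-L\|_*^{2h/(1+h)}\Big).
\]
\end{theorem}

\begin{proof}
Put $\phi:=L-K$. By item 3) of Lemma \ref{lem:basic} we may assume that $0<\|\phi\|_*\le1$. Extend $K$ continuously to $\R$ by constants. For $\delta\in(0,1]$ let $S(t):=\delta^{-1}\int_t^{t+\delta}K(s)ds$. Then
\[
\|S\|_\infty\le M,\qquad\|S-K\|_\infty\le M\delta^h,\qquad\|S'\|_\infty\le M\delta^{h-1}.
\]
Apply \eqref{eq:taylor} to $L$ and to $K$, subtract, and use \eqref{eq:weak}:
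\[
|V(L)-V(K)|\le|\ell(\phi)|+C\|L-S\|^2+C\|K-S\|^2\le C\big(\delta^{h-1}\|\phi\|_*+\|\phi\|^2+\delta^{2h}\big).
\]
It remains to take $\delta=\|\phi\|_*^{1/(1+h)}$.
\end{proof}

\section{Sharp rates for H\"older kernels}\label{sec:approx}

We first construct polynomial kernels whose error is small in both $\|\cdot\|$ and $\|\cdot\|_*$. We then derive the rates for the control problem and prove the matching lower bounds.

\subsection{Polynomial kernels and their lifts}

\begin{definition}
A kernel $L$ has a \emph{linear lift of dimension $d$}, written $L\in\cL_d$, if $L(t)=\langle\gamma,e^{t\cA}\nu\rangle$ for some $\gamma,\nu\in\R^d$ and $\cA\in\R^{d\times d}$.
\end{definition}

This is the finite-dimensional case of liftability in the sense of \cite[Definition 2.2]{GY}. For such a kernel, $X_L^u=x_0+\langle\gamma,\mathcal Z\rangle$, where
\[
d\mathcal Z=\big(\cA\mathcal Z+(\alpha u+b(x_0+\langle\gamma,\mathcal Z\rangle))\nu\big)dt+\sigma\nu\,dW,\qquad\mathcal Z(0)=0.
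\]
So \eqref{eq:problem} becomes a Markovian problem in $\R^d$. The class $\cL_d$ contains all sums of $d$ exponentials and, taking $\cA$ nilpotent, all polynomials of degree less than $d$. Also $\cL_d+\cL_{d'}\subset\cL_{d+d'}$.

We use three operators on $C([0,T])$, for $n\ge1$. The first is the Bernstein operator
\[
B_nK(t):=\E[K(T\xi/n)],\qquad\xi\sim\mathrm{Bin}(n,t/T).
\]
The second, $I_n$, is piecewise linear interpolation at the nodes $iT/n$, $0\le i\le n$.

To define the third, for $n\ge0$ let $j_n(y)$ be the multiple of $(\sin(ky/2)/\sin(y/2))^4$, with $k=\lfloor n/2\rfloor+1$, whose integral over $[-\pi,\pi]$ is $1$. This Jackson kernel is a nonnegative even trigonometric polynomial of degree at most $n$. It satisfies
\begin{equation}\label{eq:jackson}
\int_{-\pi}^\pi|y|^aj_n(y)dy\le C(n+1)^{-a},\qquad0\le a\le2;
\end{equation}
see \cite[Chapter 7, \S2]{DL}. Write $\star$ for convolution on the circle. Extend $K$ continuously to $\R$ by constants and put $G(y):=\int_0^{2T\cos y}K(s)ds$. Since $G$ is even, there is a polynomial $\Gamma_n$ of degree at most $n+1$ with $(j_{n+1}\star G)(y)=\Gamma_n(2T\cos y)$. We set
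\[
P_nK:=\Gamma_n'.
\]
The kernels $B_nK$, $P_nI_nK$ and $P_nK$ all belong to $\cL_{n+1}$. The first two depend only on the values $K(iT/n)$.

\begin{lemma}\label{lem:poly}
Let $h\in(0,1]$ and $\|K\|_{C^h}\le M$. Then:
\begin{itemize}
\item[1)] $\|P_nK-K\|_\infty\le Cn^{-h}$ and $\|P_nK-K\|_*\le Cn^{-1-h}$;
\item[2)] $\|P_nI_nK-K\|_\infty\le Cn^{-h}$;
\item[3)] $\|B_nK-K\|_\infty\le Cn^{-h/2}$, and there is a polynomial $\widetilde K_n$ with
\[
\|\widetilde K_n-B_nK\|_\infty\le Cn^{-h},\qquad\|\widetilde K_n-K\|_*\le Cn^{-(1+h)/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
1) The function $G'(y)=-2T\sin y\,K(2T\cos y)$ is $h$-H\"older with constant $C$. Hence $|G(y-z)-G(y)+zG'(y)|\le C|z|^{1+h}$. Since $j_{n+1}$ is even, \eqref{eq:jackson} shows that $E:=j_{n+1}\star G-G$ satisfies $|E|\le Cn^{-1-h}$ and $|E'|\le Cn^{-h}$. Each $t\in[0,T]$ equals $2T\cos y$ for some $y\in[\pi/3,\pi/2]$, and then
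\[
(P_nK-K)(t)=-\frac{E'(y)}{2T\sin y},\qquad\int_0^t(P_nK-K)ds=E(y)-E(\pi/2).
\]

2) We have $\|I_nK-K\|_\infty\le Cn^{-h}$, and $I_nK$ is Lipschitz with constant $Cn^{1-h}$. Considering separately increments longer and shorter than $T/n$, we get $\|I_nK\|_{C^h}\le C$. Now apply 1) to $I_nK$.

3) By Jensen's inequality, $\E|T\xi/n-t|^a\le Cn^{-a/2}$ for $0\le a\le2$. The case $a=h$ gives the first bound. Let $\mathcal K:=\int_0^\cdot K\,ds$ and take the Kantorovich polynomial
\[
\widetilde K_n(t):=(B_{n+1}\mathcal K)'(t)=\E\Big[\frac{n+1}T\int_{T\xi/(n+1)}^{T(\xi+1)/(n+1)}K(s)ds\Big],\qquad\xi\sim\mathrm{Bin}(n,t/T).
\]
The interval of integration contains $T\xi/n$, so $\|\widetilde K_n-B_nK\|_\infty\le Cn^{-h}$. Next, $\int_0^t(\widetilde K_n-K)ds=B_{n+1}\mathcal K(t)-\mathcal K(t)$. The operator $B_{n+1}$ preserves affine functions, and $|\mathcal K(s)-\mathcal K(t)-K(t)(s-t)|\le M|s-t|^{1+h}$. The case $a=1+h$ gives the last bound.
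\end{proof}

\subsection{Convergence rates for the control problem}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume (A1). Let $h\in(0,1]$, $\|K\|_{C^h}\le M$ and $n\ge1$.
\begin{itemize}
\item[1)] For every $u\in\cU$,
\begin{align*}
r_K(u)&\le C\big(r_{K_n}(u)+n^{-h}\big)&&\text{if }K_n=B_nK,\\
r_K(u)&\le C\big(r_{K_n}(u)+n^{-2h}\big)&&\text{if }K_n=P_nK\text{ or }K_n=P_nI_nK.
\end{align*}
In particular, a control that is optimal for $K_n$ loses at most $Cn^{-h}$ and $Cn^{-2h}$, respectively, in the original problem.
\item[2)] If (A2) holds, then
\begin{align*}
|V(K_n)-V(K)|&\le Cn^{-h}&&\text{if }K_n=B_nK\text{ or }K_n=P_nI_nK,\\
|V(K_n)-V(K)|&\le Cn^{-2h}&&\text{if }K_n=P_nK.
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:poly}, all the kernels involved are bounded uniformly in $n$. Item 1) follows from that lemma and Theorem \ref{th:loss}. For $P_nK$, Theorem \ref{th:value} gives
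\[
|V(P_nK)-V(K)|\le C\big(n^{-2h}+(n^{-1-h})^{2h/(1+h)}\big)\le Cn^{-2h}.
\]
For $P_nI_nK$, use item 3) of Lemma \ref{lem:basic}. The same item gives $|V(B_nK)-V(\widetilde K_n)|\le Cn^{-h}$. Finally $\|\widetilde K_n-K\|\le Cn^{-h/2}$, so Theorem \ref{th:value} gives
\[
|V(\widetilde K_n)-V(K)|\le C\big(n^{-h}+(n^{-(1+h)/2})^{2h/(1+h)}\big)\le Cn^{-h}.\qedhere
\]
\end{proof}

\subsection{Optimality of the rates}

In this subsection we work with the model \eqref{eq:LQ}, which satisfies (A2). Let $R_K\in L^2([0,T])$ solve the resolvent equation $R_K=K-\beta K*R_K$. The classical variation of constants formula reads
\[
X_K^u(T)=x_0\Big(1-\beta\int_0^TR_K\,dt\Big)+\int_0^TR_K(T-s)\big(\alpha u(s)ds+\sigma dW(s)\big).
\]
Completing the square, we find that the unique optimal control is $\hat u_K(t)=\frac{\alpha a_2}{2a_1}R_K(T-t)$. With $\kappa:=\alpha^2a_2^2/(4a_1)$, we also get
\begin{equation}\label{eq:explicit}
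V(K)=a_2x_0\Big(1-\beta\int_0^TR_K\,dt\Big)+\kappa\|R_K\|^2,\qquad r_K(\hat u_L)=\kappa\|R_K-R_L\|^2.
\end{equation}
Subtracting the resolvent equations for $K$ and $L$ gives
\begin{equation}\label{eq:resolvents}
(R_K-R_L)+\beta K*(R_K-R_L)=(K-L)-\beta R_L*(K-L).
\end{equation}
Let $\|K\|\le M$. If $\|R_K-R_L\|\le1$, then $\|R_L\|\le C$, and \eqref{eq:gronwall} with the kernel $R_L$ yields $\|K-L\|\le C\|R_K-R_L\|$. Therefore
\begin{equation}\label{eq:reverse}
r_K(\hat u_L)\ge c\min\{1,\|K-L\|^2\}\qquad\text{for every }L\in L^2([0,T]).
\end{equation}

\begin{remark}
For $\|K\|,\|L\|\le M$, \eqref{eq:resolvents} and \eqref{eq:gronwall} also give $\|\hat u_K-\hat u_L\|_\infty\le C\|K-L\|_\infty$. So the convergence of controls, shown to hold weakly in \cite[Theorem 3.6]{GY}, is uniform. For $P_nK$ the uniform error is at most $Cn^{-h}$.
\end{remark}

We need a kernel that is far from every $\cL_d$. Sines of any frequency belong to $\cL_2$, so we use oscillations whose frequency varies in time.

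\begin{proposition}\label{prop:hard}
Let $h\in(0,1)$ and $M>0$. There is a kernel $K^\circ$ with $\|K^\circ\|_{C^h}\le M$ such that
\[
\dist(K^\circ,\cL_d)\ge cd^{-h},\qquad\|K^\circ-B_nK^\circ\|\ge cn^{-h/2}\qquad\text{for all }d,n\ge1,
\]
where the distance is taken in $L^2([0,T])$.
\end{proposition}

\begin{proof}
We use Jackson's theorem in the following form, which results from convolution with $j_{d-1}$ and \eqref{eq:jackson}.
\begin{itemize}
\item[(J)] If $y\mapsto k(T(1-\cos y)/2)$ is Lipschitz with constant $\Lambda$, then $k$ is within $C\Lambda/d$, uniformly on $[0,T]$, of a polynomial of degree less than $d$.
\end{itemize}

\emph{Step 1: one oscillation.} For $k\in L^2([0,T])$, let $\mathsf H_k$ be the integral operator on $L^2([0,T/2])$ with kernel $k(s+t)$. Its Hilbert--Schmidt norm satisfies $\|\mathsf H_k\|_{HS}^2\le\frac T2\|k\|^2$. If $L\in\cL_d$, then $L(s+t)=\langle e^{s\cA^\top}\gamma,e^{t\cA}\nu\rangle$, so $\mathsf H_L$ has rank at most $d$.

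Let $e_\omega(t):=\cos(\omega t^2)$. We have $e^{i\omega(s+t)^2}=e^{i\omega s^2}e^{2i\omega st}e^{i\omega t^2}$, so by Plancherel's theorem the operator norm of $\mathsf H_{e_\omega}$ is at most $\sqrt{\pi/\omega}$. By the Riemann--Lebesgue lemma, $\|\mathsf H_{e_\omega}\|_{HS}^2\to T^2/8$ as $\omega\to\infty$. Let $\Pi$ be the orthogonal projection onto the range of $\mathsf H_L$. Then
\[
\frac T2\|e_\omega-L\|^2\ge\|(1-\Pi)\mathsf H_{e_\omega}\|_{HS}^2=\|\mathsf H_{e_\omega}\|_{HS}^2-\|\Pi\mathsf H_{e_\omega}\|_{HS}^2\ge\|\mathsf H_{e_\omega}\|_{HS}^2-\frac{\pi d}\omega.
\]
Hence there are $c_0,c_1,\omega_0>0$, depending only on $T$, such that
\begin{equation}\label{eq:chirp}
\dist(e_\omega,\cL_d)\ge c_1\qquad\text{if }\omega\ge\omega_0\text{ and }d\le c_0\omega.
\end{equation}

\emph{Step 2: all scales.} Let $q\ge\omega_0$ satisfy $\min\{q^h,q^{1-h},c_0q\}\ge2$, and put
\[
K:=\sum_{i\ge1}q^{-ih}e_{q^i}.
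\]
This kernel is $h$-H\"older, because $|K(t)-K(s)|\le\sum_iq^{-ih}\min\{2,2Tq^i|t-s|\}$. Fix $j\ge1$ and let $d_j:=\lfloor c_0q^j/2\rfloor\ge c_0q^j/4$.

The terms with $i>j$ sum to at most $2q^{-(j+1)h}$ in absolute value. The sum of the terms with $i<j$ is Lipschitz with constant $4Tq^{(j-1)(1-h)}$. By (J), it is within $Cq^{-jh}q^{h-1}$ of an element of $\cL_{d_j}$. Applying \eqref{eq:chirp} with $\omega=q^j$ and $d=2d_j$, we obtain
\[
\dist(K,\cL_{d_j})\ge q^{-jh}\big(c_1-Cq^{h-1}-Cq^{-h}\big),
\]
where $C$ does not depend on $q$ or $j$. Fix $q$ so large that the bracket is at least $c_1/2$. Given $d$, take the least $j\ge1$ with $d_j\ge d$. Then $q^j\le Cd$, and so $\dist(K,\cL_d)\ge cd^{-h}$.

\emph{Step 3: Bernstein polynomials.} For $x\in(0,1)$ and $\xi\sim\mathrm{Bin}(n,x)$,
\[
\Big|\frac d{dx}B_nK(Tx)\Big|=\frac{\big|\E[(K(T\xi/n)-K(Tx))(\xi-nx)]\big|}{x(1-x)}\le Cn^{(1-h)/2}\big(x(1-x)\big)^{(h-1)/2}.
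\]
If $x=(1-\cos y)/2$, then $|dx/dy|=\sqrt{x(1-x)}$. So (J) applies to $B_nK$ with $\Lambda=Cn^{(1-h)/2}$. By Step 2,
\[
\|K-B_nK\|\ge cd^{-h}-Cn^{(1-h)/2}d^{-1}\qquad\text{for every }d\ge1.
\]
For $d=\lceil a\sqrt n\rceil$ with $a\ge1$, the right-hand side is at least $n^{-h/2}(c(2a)^{-h}-C/a)$. Since $h<1$, the bracket is positive for a large fixed $a$. Finally, let $K^\circ$ be a small positive multiple of $K$.
\end{proof}

\begin{theorem}\label{th:lower}
Consider the model \eqref{eq:LQ}, and let $h\in(0,1)$ and $M>0$.
\begin{itemize}
\item[1)] There is a kernel $K^\circ$ with $\|K^\circ\|_{C^h}\le M$ such that, for all $d,n\ge1$,
\[
\inf_{L\in\cL_d}r_{K^\circ}(\hat u_L)\ge cd^{-2h},\qquad r_{K^\circ}(\hat u_{B_nK^\circ})\ge cn^{-h}.
\]
\item[2)] For all large $n$ and every function $\Phi:\R^{n+1}\to\R$,
\[
\sup_{\|K\|_{C^h}\le M}\big|V(K)-\Phi\big(K(0),K(T/n),\dots,K(T)\big)\big|\ge cn^{-h}.
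\]
\item[3)] For all large $n$, all linear functionals $l_1,\dots,l_n$ on $C^h([0,T])$ and every $\Phi:\R^n\to\R$,
\[
\sup_{\|K\|_{C^h}\le M}\big|V(K)-\Phi\big(l_1(K),\dots,l_n(K)\big)\big|\ge cn^{-2h}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Item 1) follows from Proposition \ref{prop:hard} and \eqref{eq:reverse}. For 2) and 3), it is enough to find two kernels in the ball that give the same data and whose values differ by the stated order.

2) For the constant kernel $k$ we have $R_k(t)=ke^{-\beta kt}$. By \eqref{eq:explicit}, its value is
\[
v(k)=a_2x_0e^{-\beta kT}+\frac{\kappa k}{2\beta}\big(1-e^{-2\beta kT}\big).
\]
This function is analytic and not constant, so we can fix $k\in(0,M/2)$ with $v'(k)\ne0$. For a small $\eps>0$ independent of $n$, the kernel
\[
K(t):=k+\eps n^{-h}\big(1-\cos(2\pi nt/T)\big)
\]
lies in the ball. It equals $k$ at all the nodes. It differs from the constant $k+\eps n^{-h}$ by $O(n^{-h})$ in $\|\cdot\|$ and by $O(n^{-1-h})$ in $\|\cdot\|_*$. By Theorem \ref{th:value},
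\[
V(K)-v(k)=v(k+\eps n^{-h})-v(k)+O(n^{-2h})=\eps v'(k)n^{-h}+O(n^{-2h}).
\]

3) Divide $[0,T]$ into $2n$ equal intervals. For $z\in[-1,1]^{2n}$, let $K_z(t):=\eps n^{-h}z_i\sin(4\pi nt/T)$ on the $i$th interval. This function is bounded by $\eps n^{-h}$ and Lipschitz with constant $C\eps n^{1-h}$. So it lies in the ball for a small $\eps$ independent of $n$.

Choose an extreme point $z$ of the nonempty polytope $\{z\in[-1,1]^{2n}:l_1(K_z)=\dots=l_n(K_z)=0\}$. At least $n$ of its coordinates equal $\pm1$, since otherwise the remaining coordinates could be moved in two opposite directions within the polytope. Thus $K:=K_z$ gives the same data as the zero kernel, and
\[
\|K\|^2\ge\tfrac14\eps^2Tn^{-2h},\qquad\|K\|_\infty\le\eps n^{-h},\qquad\|K\|_*\le Cn^{-1-h}.
\]
From $R_K=K-\beta K*R_K$ we get $\|R_K-K\|\le Cn^{-2h}$ and $|\int_0^TR_K\,dt|\le C\|K\|_*$. By \eqref{eq:explicit},
\[
V(K)-V(0)=\kappa\|K\|^2+O(n^{-3h}+n^{-1-h})\ge cn^{-2h}
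\]
for large $n$.
\end{proof}

Item 1) shows that the three loss rates in Theorem \ref{th:main} are sharp. Item 2) applies to $V(B_nK)$ and $V(P_nI_nK)$. Item 3) applies to $V(P_nK)$, because the $n+1$ coefficients of $P_nK$ are linear in $K$.

\section{Examples}\label{sec:examples}

\begin{example}[\emph{fractional and gamma kernels}]
The lower bounds concern the worst H\"older kernel, and Theorem \ref{th:loss} gives more for particular ones. Let $K(t)=t^a$, where $a>-1/2$ is not an integer; singular kernels are included. Let $K_n$ be the orthogonal projection of $K$ onto the polynomials of degree at most $n$. The M\"untz distance formula \cite[Chapter 11, \S5]{DL} gives
\[
\|K-K_n\|=\frac{T^{a+1/2}}{\sqrt{2a+1}}\prod_{k=0}^n\frac{|k-a|}{k+a+1}\le Cn^{-2a-1}.
\]
Under (A1) we therefore have $r_K(u)\le C(r_{K_n}(u)+n^{-4a-2})$. The same bound holds for the gamma kernel $e^{-t}t^a$ with the approximation $e^{-t}K_n(t)\in\cL_{n+1}$. For the kernels $t^{0.3}$ and $e^{-t}t^{0.3}$ considered in \cite[Section 4]{GY}, this is a loss of order at most $n^{-3.2}$. The bound \eqref{eq:old} gives $n^{-0.15}$ for a lift of the same dimension.
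\end{example}

\begin{example}[\emph{the noise is needed}]
Let $\sigma=0$, $T=\alpha=a_1=1$, $x_0=0$, $b=f=0$, $U=\R$ and $g(x)=(2x-1)^+$. For a constant kernel $k$, Jensen's inequality reduces the problem to constant controls, and
\[
V(k)=\max_{u\in\R}\big((2ku-1)^+-u^2\big)=(k^2-1)^+.
\]
The control $u=0$ is optimal for $k=1$, but $r_{1+\eps}(0)=2\eps+\eps^2$ for $\eps>0$. So Theorem \ref{th:loss} fails without noise.
\end{example}

\begin{example}[\emph{the quadratic cost is needed}]
Let $a_1=0$, $\alpha=1$, $x_0=0$, $b=f=0$, $U=[-1,1]$ and $g(x)=x$. Then $V(K)=\int_0^T|K|dt$. Take $K=0$ and $L(t)=\eps\sin(jt)$ with $\eps>0$. As $j\to\infty$,
\[
V(L)-V(K)\to\frac{2T\eps}\pi,\qquad\|L\|^2\to\frac{T\eps^2}2,\qquad\|L\|_*\to0.
\]
Since $\eps$ can be arbitrarily small, Theorem \ref{th:value} fails for $a_1=0$.
\end{example}

\end{document}
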